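# A Sharp Unified Analysis of Permutation-Based SGD: Subset Smoothness and Unpredictable Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

We sharpen the unified convergence theorem of Li, Lyu and Liu (2025) for permutation-based Stochastic Gradient Descent (SGD) on nonconvex sums of $N$ functions. In that theorem, both the step size and the error are governed by the largest component smoothness constant. We use instead the smoothness $\mathcal L$ of the partial sums of the objective. It can be $N$ times smaller, and for convex components it equals the smoothness of the objective.

For every sequence of permutations, we prove convergence with steps up to order $1/(N\mathcal L^{3/4}\bar L^{1/4})$, where $\bar L$ is the average component constant. If the next example is hard to guess, the component constants disappear altogether. Lower bounds show that the step-size threshold and the error coefficient are optimal, up to constants in the first case and up to logarithms in the second. We also construct an order that is both balanced and hard to guess. It attains the rate of Gradient Balancing (GraB) with the smaller constants and without the burn-in term.

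## 1 Introduction

Our subject is the problem

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\frac1N\sum_{n=0}^{N-1}f_n(x),$$

with differentiable and possibly nonconvex $f_n$. In epoch $q$, permutation-based SGD visits the examples in an order $\pi_q$ and performs

$$x_q^{n+1}=x_q^n-\gamma\nabla f_{\pi_q(n)}(x_q^n),\qquad x_q^0=x_q,\quad x_{q+1}=x_q^N. \tag{1}$$

Li et al. (2025) proved one theorem that covers Arbitrary Permutations (AP), Random Reshuffling (RR), One Permutation (OP) and dependent permutations such as GraB (Lu et al., 2022b). It measures an order by its *order error*, the largest prefix sum of centered gradients. In the Euclidean case it requires $\gamma\lesssim1/(NL_{\max})$ and multiplies the order error by $\gamma L_{\max}$. Here $L_{\max}$ is the largest smoothness constant of a component. The best nonconvex RR bound listed in the recent survey of Emmanouilidis (2027) also depends on the component constant.

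An epoch of (1) approximates a step of gradient descent, which depends only on the smoothness of $f$. For linear models with isotropic features, that constant is $d$ times smaller than $L_{\max}$. We determine how much of this gap is necessary.

The answer involves a second property of an order, its *guessing score* $\kappa$. This bounds the expected number of times per epoch that an observer of the past can name the next example. It is about $\ln N$ for RR and equals $N$ for a deterministic order.

**Table 1.** Bounds on $\min_{q<Q}\|\nabla f(x_q)\|^2$, without constants and logarithms. Here $F_0=f(x_0)-\inf f$, $\varsigma$ bounds the gradient deviations, and $\theta$ bounds $\|x_q-x_0\|$. See Section 2 for the other symbols.

| Method | Li et al. (2025) | This work |
|---|---|---|
| AP | $\frac{L_{\max}F_0}{Q}+\big(\frac{L_{\max}F_0\varsigma}{Q}\big)^{2/3}$ | $\frac{\mathcal LF_0}{Q}+\big(\frac{\mathcal LF_0\varsigma}{Q}\big)^{2/3}$ |
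| RR | $\frac{L_{\max}F_0}{Q}+\big(\frac{L_{\max}F_0\varsigma}{\sqrt NQ}\big)^{2/3}$ | $\frac{\mathcal LF_0}{Q}+\big(\frac{\mathcal LF_0\varsigma}{\sqrt NQ}\big)^{2/3}$ |
| OP | $\frac{L_{\max}F_0}{Q}+\big(\frac{L_{\max}F_0(\bar\phi_0+NL_{\max}\theta)}{NQ}\big)^{2/3}$ | $\frac{\mathcal L^{3/4}\bar L^{1/4}F_0}{Q}+\big(\frac{\bar LF_0(\bar\phi_0+N\mathcal L\theta)}{NQ}\big)^{2/3}$ |
| GraB prototypes | $\frac{L_{2,\infty}F_0+(L_{2,\infty}F_0\varsigma)^{2/3}}{Q}+\big(\frac{L_{2,\infty}F_0\varsigma}{NQ}\big)^{2/3}$ | $\frac{\sqrt{\mathcal L\bar L_\infty}F_0+(\bar L_\infty F_0\varsigma)^{2/3}}{Q}+\big(\frac{\bar L_\infty F_0\varsigma}{NQ}\big)^{2/3}$ |
| Cross-Balanced Reshuffling (new) | – | $\frac{\mathcal LF_0}{Q}+\big(\frac{\mathcal L_\infty F_0\varsigma}{NQ}\big)^{2/3}$ |

We make three contributions.

- **A stronger unified theorem.** Theorem 1 contains the theorem of Li et al. up to numerical constants. It enlarges the step size by a factor of up to $N^{3/4}$ for all orders. For orders with a small guessing score, it improves both the step size and the error coefficient by a factor of up to $N$, apart from logarithms.
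- **Matching lower bounds.** Theorem 2 shows that the exponent $1/4$ in the step size and the linear dependence of the error on $\kappa$ are both necessary.
- **A new order.** Cross-Balanced Reshuffling (CBR) has logarithmic order error and guessing score $O(\log^2N)$. It uses $O(N)$ gradient evaluations per epoch.

## 2 Convergence Analysis

*Notations.* We write $\|\cdot\|_p$ for the $\ell_p$ norm and $\|\cdot\|$ for the Euclidean norm. Throughout, $2\le p\le\infty$ and $F_0<\infty$.

### 2.1 Setup

For a differentiable $h$, let $\mathrm{Lip}_p(h)$ be the least $c$ such that $\|\nabla h(x)-\nabla h(y)\|\le c\|x-y\|_p$ for all $x,y$.

**Definition 1 (Smoothness constants).** The subset, average and maximal smoothness constants are

$$\mathcal L_p=\max_{I\subseteq\{0,\dots,N-1\}}\mathrm{Lip}_p\Big(\frac1N\sum_{n\in I}f_n\Big),\qquad \bar L_p=\frac1N\sum_n\mathrm{Lip}_p(f_n),\qquad L_{2,p}=\max_n\mathrm{Lip}_p(f_n).$$

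For $p=2$ we write $\mathcal L$, $\bar L$ and $L_{\max}$. We put $L=\mathrm{Lip}_2(f)$ and assume $0<\mathcal L<\infty$.

The partial sums are divided by $N$ regardless of the size of $I$. The definitions give

$$L\le\mathcal L\le\bar L\le L_{\max}\le N\mathcal L,\qquad \mathcal L\le\mathcal L_p\le\bar L_p\le L_{2,p},\qquad \bar L\le\bar L_p,\qquad\mathcal L_\infty\le\sqrt d\,\mathcal L .$$

The constant $\mathcal L$ is small in two common situations (Lemma 1).

- If every $f_n$ is $\rho$-weakly convex, then $\mathcal L\le L+\rho$. In particular, $\mathcal L=L$ for convex components.
- If $f_n(x)=\ell_n(\langle a_n,x\rangle)$ with $\sup|\ell_n''|=1$, then $\mathcal L\le\|\frac1N\sum_na_na_n^\top\|$. The losses need not be convex.

In the second case, take $a_n\in\{\pm d^{-1/2}\}^d$ with $\frac1N\sum_na_na_n^\top=\mathrm{Id}/d$. Then $L_{\max}=\bar L=1$ and $L_{2,\infty}=\sqrt d$, whereas $\mathcal L\le1/d$ and $\mathcal L_\infty\le1/\sqrt d$. The rows of a Hadamard matrix give $d=N$.

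### 2.2 Order Error and Guessing Score

**Definition 2 (Order error; Lu et al., 2022a,b).**

$$\bar\phi_q=\max_{1\le n\le N}\Big\|\sum_{i<n}\big(\nabla f_{\pi_q(i)}(x_q)-\nabla f(x_q)\big)\Big\|_p .$$

Dependence between epochs enters through the assumption of Li et al.

**Assumption 1.** There are an integer $\nu\ge0$ and nonnegative constants $A_1,\dots,A_\nu$, $B_0,\dots,B_\nu$, $D$ with $A:=\sum_iA_i<1$ such that, for $\nu\le q<Q$,

$$\bar\phi_q^2\le\sum_{i=1}^\nu A_i\bar\phi_{q-i}^2+\sum_{i=0}^\nu B_i\|\nabla f(x_{q-i})\|^2+D .$$

We write $B=\sum_iB_i$.

**Definition 3 (Guessing score).** Let $\mathcal F_{q,n}$ be generated by all indices used before step $n$ of epoch $q$. An ordering rule has guessing score at most $\kappa$ if there are numbers $\rho_0,\dots,\rho_{N-1}\in[0,1]$ with $\sum_n\rho_n\le\kappa$ such that, almost surely,

$$\mathbb P(\pi_q(n)=i\mid\mathcal F_{q,n})\le\rho_n\qquad\text{for all }q,n,i.$$

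The rule may depend on gradients and on earlier epochs. For RR, $\rho_n=1/(N-n)$ and $\kappa\le1+\ln N$.

### 2.3 Main Theorem

**Theorem 1.** Define $(H,M)$ in one of two ways.

**(a) Any orders.**

$$H=\mathcal L^{3/4}\bar L^{1/4},\qquad M=\bar L_p .$$

**(b) Orders with guessing score at most $\kappa$.** For $\delta\in(0,1)$ and $\lambda=\ln(3NQ/\delta)$,

$$H=8\lambda^{3/4}(\kappa+\lambda)^{1/4}\mathcal L,\qquad M=20(\kappa+\lambda)\mathcal L_p .$$

Suppose that $\gamma\le\frac1{32NH}$ and $\gamma^2M^2B\le\frac{1-A}4$. Then every run of (1) that satisfies Assumption 1 obeys

$$\frac1Q\sum_{q<Q}\|\nabla f(x_q)\|^2\le\frac{9F_0}{\gamma NQ}+\frac{10\gamma^2M^2}{1-A}\Big(D+\frac1Q\sum_{i<\nu}\bar\phi_i^2\Big). \tag{2}$$

In case (b), an event of probability at most $\delta$ is excepted.

Theorem 1 of Li et al. gives (2) with $L_{2,p}$ in place of $M$, up to numerical constants. It assumes $\gamma\le1/(32NL_{2,p})$ and $B<255N^2(1-A)$. In case (a) we have $H,M\le L_{2,p}$, so their conditions imply ours. Our $H$ also involves only Euclidean constants, even when $p=\infty$.

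The next theorem shows that these choices of $H$ and $M$ are sharp.

**Theorem 2.** Let $p=2$, let $N$ be even, and let $1\le k\le N/4$ be an integer. Let $d=k+2$ and $\mathcal L_0,\gamma>0$. In each case below there are a problem and an ordering rule with

$$F_0<\infty,\qquad\mathcal L\le\mathcal L_0,\qquad\bar L\le k\mathcal L_0,\qquad\kappa\le2k+1+\ln N$$

such that the stated equalities hold for every $q$.

1. For any given $\phi>0$: $\ \bar\phi_q=\phi$ and $\|\nabla f(x_q)\|=\gamma k\mathcal L_0\phi/144$.
2. If $\gamma\ge300/(Nk^{1/4}\mathcal L_0)$, for any given $\varepsilon>0$: $\ \bar\phi_q=0$ and $\|\nabla f(x_q)\|=\varepsilon$.

On this class, Theorem 1(a) applies whenever $\gamma\le1/(32Nk^{1/4}\mathcal L_0)$, with $M\le k\mathcal L_0$. Part 1 matches this $M$ up to a constant. Part 2 shows that, at a constant multiple of this step size, SGD can cycle even with zero order error. The same examples match the dependence on $\kappa$ in Theorem 1(b) up to logarithms.

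## 3 Case studies

The proofs are in Appendix F. "Tuning" refers to the step size in Lemma 4. Except for RR, we use the deviation bound of Li et al.

**Assumption 2.** $\|\nabla f_n(x)-\nabla f(x)\|\le\varsigma$ for all $n$ and $x$.

### 3.1 Analyses of AP, RR and OP

*Arbitrary Permutations.* If we settle for the worst-case order error $N\varsigma$, summation by parts already removes the component constants.

**Example 1 (AP).** Under Assumption 2, for any permutations and $\gamma\le1/(5N\mathcal L)$,

$$\frac1Q\sum_{q<Q}\|\nabla f(x_q)\|^2=O\Big(\frac{F_0}{\gamma NQ}+\gamma^2\mathcal L^2N^2\varsigma^2\Big).$$

*Random Reshuffling.* Theorem 1(b) applies with $H,M=\tilde O(\mathcal L)$. In expectation the logarithms can be removed, and a variance bound suffices.

**Example 2 (RR).** Suppose that $\frac1N\sum_n\|\nabla f_n(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$. For independent uniform permutations and $\gamma\le1/(32N\mathcal L)$,

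$$\frac1Q\sum_{q<Q}\mathbb E\|\nabla f(x_q)\|^2=O\Big(\frac{F_0}{\gamma NQ}+\gamma^2\mathcal L^2N\sigma^2\Big).$$

After tuning, the left side is at most $\varepsilon^2$ once $Q\gtrsim\mathcal LF_0(\varepsilon^{-2}+\sigma N^{-1/2}\varepsilon^{-3})$. Compared with Mishchenko et al. (2020), both terms are smaller by the factor $L_{\max}/\mathcal L$.

*One Permutation.* Example 1 covers every fixed order. A good initial order gives more when the iterates stay close to $x_0$.

**Example 3 (OP).** Let $p=2$, and suppose that $\pi_q=\pi_0$ and $\|x_q-x_0\|\le\theta$ for all $q$. Then Assumption 1 holds with $\nu=0$, $B=0$ and $D=(\bar\phi_0+2N\mathcal L\theta)^2$. Theorem 1(a) and tuning give the bound in Table 1.

### 3.2 Analyses of Balanced Orders

Here $p=\infty$ and Assumption 2 holds.

*GraB prototypes.* GraB-proto and PairGraB-proto (Li et al., 2025) compute $\pi_{q+1}$ from $\pi_q$ by balancing and reordering the gradients at $x_q$.

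**Example 4 (GraB prototypes).** Let $\gamma\le1/(32N\sqrt{\mathcal L\bar L_\infty})$ and $C=30\log(dNQ/\delta)$. With probability at least $1-\delta$, for $1\le q<Q$,

$$\bar\phi_q^2\le\tfrac34\bar\phi_{q-1}^2+25\gamma^2N^4\mathcal L^2\|\nabla f(x_{q-1})\|^2+4C^2\varsigma^2 .$$

Theorem 1(a) applies, and tuning gives the bound in Table 1.

*Cross-Balanced Reshuffling.* PairGraB gains nothing from Theorem 1(b). Given the previous epoch, it has only two candidates for each position, so its score is at least $N/2$.

CBR (Appendix C) instead draws two fresh random candidates and keeps one. The choice steers their difference, but their midpoint adds noise. CBR therefore runs two lists, and the choices in each list cancel the midpoint noise of the other.

**Example 5 (CBR).** CBR has guessing score $O(\log^2N)$. With probability at least $1-\delta$, it satisfies $\bar\phi_q=O(\varsigma\log(2dNQ/\delta))$ for all $q<Q$. By Theorem 1(b) and tuning, with probability at least $1-2\delta$,

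$$\frac1Q\sum_{q<Q}\|\nabla f(x_q)\|^2=\tilde O\Big(\frac{\mathcal LF_0}{Q}+\Big(\frac{\mathcal L_\infty F_0\varsigma}{NQ}\Big)^{2/3}\Big).$$

CBR uses at most $4N$ additional gradient evaluations per epoch and $O(d+N)$ memory.

Up to logarithms, this bound is never worse than the GraB bounds of Lu et al. (2022b) and Li et al. For the isotropic linear models of Section 2.1, it reduces the guaranteed number of epochs by a factor of at least $d$, again up to logarithms.

## 4 Conclusion

The guarantees for permutation-based SGD depend on how balanced the order is and on how predictable it is. We found the sharp dependence on both, and gave an order that is good in both respects.

Three limits remain. Theorem 2 concerns the class of orders covered by Theorem 1, so a particular rule may tolerate larger steps. For the practical versions of GraB, which balance gradients taken along the trajectory, we have not verified Assumption 1 at the larger steps. We also do not treat client ordering in federated learning.

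# Appendix

## A Related Work

*Nonconvex analyses.* The RR bounds of Mishchenko et al. (2020), Nguyen et al. (2021) and Yu and Li (2023) use a common smoothness constant for the components. So do the unified frameworks of Lu et al. (2022a), Mohtashami et al. (2022), Koloskova et al. (2024) and Li et al. (2025).

For fixed orders, Koloskova et al. bound the average over all inner iterates with first term $L_{\max}F_0/(NQ)$. This can be smaller than our $\mathcal LF_0/Q$. However, the second term of our AP bound dominates the first as soon as it is below $\varsigma^2$, and their second term contains $L_{\max}$.

*Refined smoothness constants.* The closest work in this respect is Cai et al. (2023), who obtain data-dependent constants for shuffled SGD on convex problems. Liu and Zhou (2024) and Liu (2026) distinguish average from maximal smoothness, and Liu allows steps of order $1/L_{\max}$ for RR. These results rely on convexity and do not exploit a small order error.

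*Borrowed ideas.* The score in Definition 3 is modeled on card guessing with feedback (Diaconis and Graham, 1981). Bounded conditional probabilities also define the smoothed adversaries of Haghtalab et al. (2021). Appendix E uses a perturbed iterate in the style of Mania et al. (2017), together with classical dyadic chaining.

CBR uses the sign rule of Alweiss et al. (2021), pair differences as in PairGraB (Lu et al., 2022b; Cooper et al., 2023), and selection among random candidates as in online thinning (Dwivedi et al., 2019). Logarithmic prefix bounds were already known. What CBR adds is the small guessing score.

## B Notations

Put $\Lambda=N\mathcal L$. For a set $I$ of examples let

$$\Gamma_I(x,y)=\sum_{i\in I}\big(\nabla f_i(x)-\nabla f_i(y)\big),\qquad\text{so that}\quad\|\Gamma_I(x,y)\|\le\min\{\Lambda\|x-y\|,\ N\mathcal L_p\|x-y\|_p\}.$$

Within one epoch we drop the index $q$ and write $g=\nabla f(x^0)$, $G=\|g\|$ and

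$$S_n=\sum_{i<n}\big(\nabla f_{\pi(i)}(x^0)-g\big),\qquad e_n=\nabla f_{\pi(n)}(x^n)-\nabla f_{\pi(n)}(x^0),\qquad E=\sum_{n<N}e_n .$$

Then $x^N=x^0-\gamma(Ng+E)$.

## C Algorithm

**Cross-Balanced Reshuffling, epoch $q$.** Write $g_i=\nabla f_i(x_q)$ and $c=1100\ln(7N(N+d)Q/\delta)$. Let $\mathrm{clip}$ be the projection onto $[-1,1]$. Start with $R=\{0,\dots,N-1\}$. To *output* an example means to append it to $\pi_q$ and delete it from $R$. Repeat the following round.

1. Output the $(|R|\bmod4)$ smallest elements of $R$. Stop if $R$ is empty. Otherwise write $|R|=4h$.
2. Arrange $R$ uniformly at random into two lists $(i^b_0,\dots,i^b_{2h-1})$, $b=1,2$. Let $\mu^b$ be the mean of the $g_i$ in list $b$. Set $s_0^1=s_0^2=0$, and define
$$m_t^b=\tfrac12\big(g_{i^b_{2t}}+g_{i^b_{2t+1}}\big)-\mu^b,\qquad d_t^b=\tfrac12\big(g_{i^b_{2t}}-g_{i^b_{2t+1}}\big).$$
3. For $t=0,\dots,h-1$, and within each $t$ for $b=1,2$:
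   - Draw $\epsilon_t^b\in\{\pm1\}$ with mean $-\mathrm{clip}\big(\langle s_t^b,d_t^b\rangle/(c\varsigma^2)\big)$.
   - Output $i^b_{2t}$ if $\epsilon_t^b=1$, and $i^b_{2t+1}$ otherwise.
   - Set $s^b_{t+1}=s^b_t+\epsilon^b_td^b_t+m_t^{3-b}$.

A round evaluates each remaining gradient twice, once for the means and once in step 3. It stores a constant number of vectors. Each round at least halves $|R|$, so the total is at most $4N$ evaluations.

## D Helper Lemmas

**Lemma 1.** The two bounds on $\mathcal L$ listed in Section 2.1 hold.

*Proof.* Let $f_I=\frac1N\sum_{n\in I}f_n$. In the weakly convex case, $f_I+\frac\rho2\|\cdot\|^2$ is convex. So is

$$\tfrac{L+\rho}2\|\cdot\|^2-f_I=\big(\tfrac L2\|\cdot\|^2-f\big)+\big(f_{I^c}+\tfrac\rho2\|\cdot\|^2\big).$$

Thus both functions $\frac{L+\rho}2\|\cdot\|^2\pm f_I$ are convex, which is equivalent to $(L+\rho)$-smoothness. For linear models, $\nabla^2f_I$ lies between $\pm\frac1N\sum_na_na_n^\top$. ∎

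Call a family of vectors $(v_i)$ *$w$-bounded* if $\|\sum_{i\in I}v_i\|\le w$ for every set $I$.

**Lemma 2.** Let $(v_i)$ be $w$-bounded.

1. For disjoint sets $I_1,\dots,I_m$, we have $\sum_j\|\sum_{i\in I_j}v_i\|^2\le4w^2$. Hence $\sum_j\|\sum_{i\in I_j}v_i\|\le2\sqrt m\,w$.
2. If a random index $\iota$ takes each value with probability at most $\rho$, then $\|\mathbb Ev_\iota\|\le\rho w$ and $\mathbb E\|v_\iota\|^2\le4\rho w^2$.

*Proof.* Every signed sum of the $m$ block sums has norm at most $2w$. Averaging its square over independent uniform signs proves part 1. The vector $(\mathbb P(\iota=i)/\rho)_i$ lies in the unit cube, so it is a convex combination of indicator vectors. This bounds the mean. The second moment follows from part 1 for singletons. ∎

**Lemma 3.** Let $\gamma NL\le1$. Suppose that in every epoch

$$\|E_q\|/N\le\tfrac14G_q+\tfrac54b_q. \tag{3}$$

Then

$$\frac34\cdot\frac1Q\sum_{q<Q}G_q^2\le\frac{2F_0}{\gamma NQ}+\frac{25}{12}\cdot\frac1Q\sum_{q<Q}b_q^2 .$$

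If (3) holds with $(\mathbb E[\|E_q\|^2\mid x_q])^{1/2}$ in place of $\|E_q\|$ and with constant $b_q$, the conclusion holds in expectation.

*Proof.* Let $v=g+E/N$. Smoothness and $\gamma NL\le1$ give

$$f(x^N)-f(x^0)\le-\gamma N\langle g,v\rangle+\tfrac{\gamma N}2\|v\|^2=-\tfrac{\gamma N}2\big(G^2-\|E/N\|^2\big).$$

Since $(s+t)^2\le4s^2+\frac43t^2$, inequality (3) yields $\|E/N\|^2\le\frac14G^2+\frac{25}{12}b^2$. Sum over the epochs. ∎

**Lemma 4.** If $\gamma=\min\{\frac1{32NH},(\frac{F_0}{NQT^2})^{1/3}\}$, then $\frac{F_0}{\gamma NQ}+\gamma^2T^2\le\frac{32HF_0}Q+2(\frac{TF_0}{NQ})^{2/3}$.

*Proof.* Bound $1/\gamma$ by the sum of the two reciprocals, and bound $\gamma$ by the second entry of the minimum. ∎

We use the Azuma–Hoeffding inequality and two further published results.

**Fact 1** (Pinelis, 1994, Theorem 3.4, in Bernstein form). Let $(M_n)$ be a martingale in a Hilbert space with $M_0=0$. Suppose that its increments have norm at most $b$ and that their conditional second moments sum to at most $v$. Then

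$$\mathbb P\big(\max_n\|M_n\|\ge r\big)\le2\exp\Big(-\frac{r^2}{2v+2br/3}\Big).$$

**Fact 2** (Bercu et al., 2015, Theorem 4.3; restated in Albert, 2018, Theorem 1.5). Let $(\alpha_{ji})$ be an $m\times m$ array with $|\alpha_{ji}|\le1$. Let $\tau$ be a uniform permutation and $Z=\sum_j\alpha_{j,\tau(j)}$. Then

$$\mathbb P(|Z-\mathbb EZ|\ge r)\le4\exp\Big(-\frac{r^2}{16\big(2.1\,m^{-1}\sum_{j,i}\alpha_{ji}^2+r/3\big)}\Big).$$

## E Theorem 1

### E.1 Parameter Deviation

We remove the order error from the trajectory by setting $y^n=x^n+\gamma S_n$. Then $y^0=x^0$ and

$$y^{n+1}=y^n-\gamma(g+e_n). \tag{4}$$

Cut the epoch at $0=t_0\le\dots\le t_K=N$, where $K=2^J$ and empty segments are allowed. Let $I_k$ be the set of examples used in segment $k$, and let $Y_k=y^{t_k}$. For $t_k\le n<t_{k+1}$ put $r_n=\nabla f_{\pi(n)}(x^n)-\nabla f_{\pi(n)}(Y_k)$. Define

$$o_k=\max_{t_k\le n\le t_{k+1}}\|y^n-Y_k\|,\qquad \Omega=\sum_ko_k,\qquad\mathcal R=\sum_k\max_{t_k\le n\le t_{k+1}}\Big\|\sum_{i=t_k}^{n-1}r_i\Big\|.$$

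The next lemma is deterministic, and it is the source of the exponent $1/4$.

**Lemma 5.** Suppose that $\mathcal R\le Z\Lambda\Omega+P$ with $Z\ge1$, and that $\gamma\Lambda ZK^{1/4}\le\frac1{16}$. Then $\|E\|\le\frac14NG+\frac54P$.

*Proof.* Put $a=\gamma\Lambda$ and $X=\mathcal R+\Lambda\Omega$. A *block of level $j$* consists of the segments $b2^j,\dots,(b+1)2^j-1$, for some $0\le b<K/2^j$. Define

$$V_j=\sum_b\|Y_{(b+1)2^j}-Y_{b2^j}\|,\qquad W=\sum_{j<J}2^{j/2}V_j .$$

*Step 1: the error in a block.* The sum of the $e_n$ over segments $k_0,\dots,k_1-1$ equals

$$\sum_{n=t_{k_0}}^{t_{k_1}-1}r_n+\sum_{k=k_0}^{k_1-1}\Gamma_{I_k}(Y_k,Y_{k_0})+\Gamma_{I_{k_0}\cup\dots\cup I_{k_1-1}}(Y_{k_0},Y_0). \tag{5}$$

Summation by parts rewrites the middle term as $\sum_{k=k_0}^{k_1-2}\Gamma_{I_{k+1}\cup\dots\cup I_{k_1-1}}(Y_{k+1},Y_k)$. Its norm is therefore at most $\Lambda\sum_{k=k_0}^{k_1-1}o_k$. For the whole epoch the last term of (5) vanishes, so $\|E\|\le X$.

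*Step 2: chaining.* Fix $j$, and let $C_b$ be any set of examples from block $b$ of level $j$. We claim that

$$\sum_b\|\Gamma_{C_b}(Y_{b2^j},Y_0)\|\le2\Lambda\sum_{i=j}^{J-1}2^{(i-j)/2}V_i\le2\Lambda2^{-j/2}W. \tag{6}$$

For $k=b2^j$, put $k(i)=2^i\lfloor k/2^i\rfloor$. Then $k(j)=k$ and $k(J)=0$, so

$$\Gamma_{C_b}(Y_k,Y_0)=\sum_{i=j}^{J-1}\Gamma_{C_b}(Y_{k(i)},Y_{k(i+1)}).$$

The $i$-th term vanishes unless segment $k$ lies in the right half of its block of level $i+1$. In that case $Y_{k(i+1)}$ and $Y_{k(i)}$ are the endpoints of the left half, which is a block of level $i$. These endpoints are shared by $2^{i-j}$ values of $b$, and the corresponding sets $C_b$ are disjoint. By Lemma 2(1), the norms of these terms sum to at most $2\cdot2^{(i-j)/2}\Lambda\|Y_{k(i)}-Y_{k(i+1)}\|$. Summing over the left halves and over $i$ proves (6).

*Step 3: closing the estimates.* Apply (4), (5) and (6) to all blocks of level $j$. This gives

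$$V_j\le\gamma(NG+X)+2a\,2^{-j/2}W.$$

Multiply by $2^{j/2}$ and sum over $j<J$:

$$W\le\frac{\gamma\sqrt K}{\sqrt2-1}(NG+X)+2aJW.$$

Since $J=\log_2K\le2.2K^{1/4}$, we have $2aJ\le0.275$. Hence $W\le3.5\gamma\sqrt K(NG+X)$.

Now use (6) with $j=0$, taking $C_k$ to be the initial part of segment $k$ at whose end $o_k$ is attained. By (4),

$$\Omega\le\gamma(NG+\mathcal R+2\Lambda W)\le\gamma(1+7a\sqrt K)(NG+X).$$

Consequently

$$X\le2Z\Lambda\Omega+P\le2Z\big(a+7a^2\sqrt K\big)(NG+X)+P .$$

The coefficient of $NG+X$ is at most $2(\frac1{16}+\frac7{256})<\frac15$. Therefore $X\le\frac14NG+\frac54P$. ∎

### E.2 Proof of Theorem 1

We prove (3) with $b_q=\gamma M\bar\phi_q$, by applying Lemma 5 with $P=\gamma NM\bar\phi$.

Both cases use a greedy segmentation. Given weights in $[0,1]$ with total $T$, cut the epoch from left to right into maximal segments of weight at most $1$. Two consecutive segments together weigh more than $1$. Hence there are $K_0\le\min\{2T+1,N\}$ segments. Adding empty segments gives a power of two $K\le2K_0$.

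*Case (a).* Give position $n$ the weight $\mathrm{Lip}_2(f_{\pi(n)})/\Lambda\le1$. Then $T=\bar L/\mathcal L\ge1$ and $K\le6\bar L/\mathcal L$. Passing through $y^n$, we obtain

$$\|r_n\|\le\mathrm{Lip}_p(f_{\pi(n)})\,\gamma\bar\phi+\mathrm{Lip}_2(f_{\pi(n)})\,o_k .$$

Thus $\mathcal R\le\Lambda\Omega+\gamma N\bar L_p\bar\phi$. Also $\gamma\Lambda K^{1/4}\le6^{1/4}/32<1/16$. Lemma 5 applies with $Z=1$.

*Case (b).* Give position $n$ the weight $\rho_n/\lambda\le1$. The segments are deterministic, and $K_0\le2(\kappa+\lambda)/\lambda$. In segment $k$ define

$$w_n=\max_{t_k\le m\le n}\big(\Lambda\|y^m-Y_k\|+\gamma N\mathcal L_p\|S_m\|_p\big)\le\Lambda o_k+\gamma N\mathcal L_p\bar\phi .$$

This sequence is nondecreasing. Both $w_n$ and the family $(\nabla f_i(x^n)-\nabla f_i(Y_k))_i$ are $\mathcal F_n$-measurable, and the family is $w_n$-bounded.

Put $u_n=r_n/w_n$, with $u_n=0$ if $w_n=0$. By Lemma 2(2),

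$$\|u_n\|\le1,\qquad\|\mathbb E[u_n\mid\mathcal F_n]\|\le\rho_n,\qquad\mathbb E[\|u_n\|^2\mid\mathcal F_n]\le4\rho_n .$$

The $\rho_n$ of a segment sum to at most $\lambda$. Apply Fact 1 to the centered $u_n$, with $b=2$ and $v=r=4\lambda$. Except with probability $2e^{-\lambda}$, every partial sum $U_n=\sum_{i=t_k}^nu_i$ in the segment has norm at most $5\lambda$. On this event,

$$\Big\|\sum_{i=t_k}^nr_i\Big\|=\Big\|w_nU_n-\sum_{i=t_k}^{n-1}(w_{i+1}-w_i)U_i\Big\|\le10\lambda w_n .$$

There are at most $NQ$ nonempty segments in the run, and $2NQe^{-\lambda}\le\delta$. So with probability at least $1-\delta$, every epoch satisfies

$$\mathcal R\le10\lambda\Lambda\Omega+10\lambda K_0\gamma N\mathcal L_p\bar\phi\le10\lambda\Lambda\Omega+\gamma NM\bar\phi .$$

Take $Z=10\lambda$. Since $K\le4(\kappa+\lambda)/\lambda$, we have $\gamma\Lambda ZK^{1/4}\le10\sqrt2/256<1/16$. Lemma 5 applies.

*Conclusion.* Put $D'=D+\frac1Q\sum_{i<\nu}\bar\phi_i^2$. As in Li et al., summing Assumption 1 over the epochs gives

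$$(1-A)\frac1Q\sum_q\bar\phi_q^2\le B\frac1Q\sum_qG_q^2+D' .$$

The condition on $B$ then yields

$$\frac1Q\sum_qb_q^2\le\frac1{4Q}\sum_qG_q^2+\frac{\gamma^2M^2D'}{1-A}.$$

Since $L\le\mathcal L\le H$, Lemma 3 applies and gives

$$\frac{11}{48}\cdot\frac1Q\sum_qG_q^2\le\frac{2F_0}{\gamma NQ}+\frac{25}{12}\cdot\frac{\gamma^2M^2D'}{1-A}.$$

This implies (2). ∎

## F Special Cases

### F.1 Arbitrary Permutations

*Proof of Example 1.* Let $V=\sum_n\|x^{n+1}-x^n\|$. Assumption 2 gives $V\le\gamma N(\varsigma+G+LV)$, so $V\le\frac54\gamma N(\varsigma+G)$. Summation by parts gives

$$E=\sum_n\Gamma_{\{\pi(i):\,i>n\}}(x^{n+1},x^n),$$

and hence $\|E\|\le\Lambda V$. Thus (3) holds with $b_q=\gamma\mathcal LN\varsigma$. Apply Lemma 3. ∎

### F.2 Random Reshuffling

*Proof of Example 2.* Condition on $x_q$, and write $|X|_2=(\mathbb E\|X\|^2)^{1/2}$.

If $I$ is a uniform subset of a set $R$ with $|I|=\alpha|R|$, then

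$$\mathbb E\Big\|\sum_{i\in I}v_i\Big\|^2\le\alpha^2\Big\|\sum_{i\in R}v_i\Big\|^2+\alpha\sum_{i\in R}\|v_i\|^2. \tag{7}$$

Indeed, the left side equals $\alpha'\|\sum_Rv_i\|^2+(\alpha-\alpha')\sum_R\|v_i\|^2$. Here $\alpha'\in[0,\alpha^2]$ is the probability that two given elements both lie in $I$.

Let $m_k=\lfloor N/2^k\rfloor$, and cut the epoch at $t_k=N-m_k$ until $m_k=0$. Since $m_k\le2m_{k+1}+1$, the numbers $\rho_n=1/(N-n)$ sum to at most $1$ in each segment. For this proof, redefine

$$o_k=\max_{t_k\le n\le t_{k+1}}|x^n-x^{t_k}|_2,\qquad\Omega=\sum_ko_k,\qquad r_n=\nabla f_{\pi(n)}(x^n)-\nabla f_{\pi(n)}(x^{t_k}).$$

Split each $r_i$ into its conditional mean and a martingale difference. Lemma 2(2) gives

$$\Big|\sum_{i=t_k}^{n-1}r_i\Big|_2\le\Lambda o_k+2\Lambda o_k=3\Lambda o_k\qquad(t_k\le n\le t_{k+1}). \tag{8}$$

With $I=\{\pi(t_k),\dots,\pi(n-1)\}$, we have

$$\frac{x^{t_k}-x^n}\gamma=\sum_{i\in I}\nabla f_i(x^0)+\sum_{j<k}\Gamma_I(x^{t_{j+1}},x^{t_j})+\sum_{i=t_k}^{n-1}r_i .$$

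By (7) for the centered gradients, the first term has $|\cdot|_2$-norm at most $(t_{k+1}-t_k)G+\sqrt{m_k}\,\sigma$.

Given $\mathcal F_{t_{j+1}}$, the set $I$ is a uniform subset of the $m_{j+1}$ unused examples, with $\alpha\le2^{-(k-j-1)}$. By (7) and Lemma 2(1),

$$|\Gamma_I(x^{t_{j+1}},x^{t_j})|_2\le\sqrt5\;2^{-(k-j-1)/2}\Lambda o_j .$$

Maximize over $n$ and sum over $k$, using $\sum_{i\ge0}2^{-i/2}<3.5$. The result is

$$\Omega\le\gamma(NG+3.5\sqrt N\sigma)+11\gamma\Lambda\Omega .$$

Since $\gamma\Lambda\le1/32$, we get $\Omega\le\frac{32}{21}\gamma(NG+3.5\sqrt N\sigma)$.

Finally, $E=\sum_nr_n+\sum_k\Gamma_{\{\pi(i):\,i\ge t_{k+1}\}}(x^{t_{k+1}},x^{t_k})$. Together with (8), this gives $|E|_2\le4\Lambda\Omega$. Hence

$$|E|_2/N\le\tfrac14G+\tfrac54\cdot18\gamma\mathcal L\sqrt N\sigma .$$

Apply Lemma 3. ∎

### F.3 One Permutation and the GraB Prototypes

For every set $I$, the map $x\mapsto\sum_{i\in I}(\nabla f_i(x)-\nabla f(x))$ is Lipschitz with constant $\Lambda+|I|L\le2\Lambda$.

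*Proof of Example 3.* This observation gives $\bar\phi_q\le\bar\phi_0+2\Lambda\theta$. ∎

*Proof of Example 4.* We use Lemmas 2 and 3 of Li et al. (2025). They concern $N$ vectors with sum zero and Euclidean norm at most $\varsigma$, whose largest prefix sum has $\ell_\infty$ norm $\phi$. With probability at least $1-\delta/Q$, one pass of basic or pair balancing and reordering makes this quantity at most $\frac12\phi+C\varsigma$.

Combining this with the observation above, with probability at least $1-\delta$ we have, for all $q<Q$,

$$\bar\phi_{q+1}\le\tfrac12\bar\phi_q+C\varsigma+2\Lambda\|x_{q+1}-x_q\| .$$

Since $\mathcal L^{3/4}\bar L^{1/4}\le\sqrt{\mathcal L\bar L_\infty}$, case (a) of Appendix E.2 gives (3). Therefore $\|x_{q+1}-x_q\|\le\frac54\gamma N(G_q+\gamma\bar L_\infty\bar\phi_q)$, and

$$\bar\phi_{q+1}\le0.51\,\bar\phi_q+\tfrac52\gamma N^2\mathcal LG_q+C\varsigma .$$

The stated recursion follows from $(r+s+t)^2\le2r^2+4s^2+4t^2$. It has $A=\frac34$, and

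$$\gamma^2M^2B=25(\gamma^2N^2\mathcal L\bar L_\infty)^2<\tfrac1{16}.$$

Apply Theorem 1(a) with $\nu=1$ and $\bar\phi_0\le N\varsigma$. Then apply Lemma 4 with $\sqrt{\mathcal L\bar L_\infty}$ in place of $H$ and with $T^2=\bar L_\infty^2\varsigma^2(C^2+N^2/Q)$. ∎

### F.4 Cross-Balanced Reshuffling

*Proof of Example 5.* Rescale the gradients so that $\varsigma=1$, and put $z_i=g_i-\nabla f(x_q)$. Then $\|z_i\|\le1$, $\sum_iz_i=0$ and $\|d_t^b\|\le1$.

*Step 1: the guessing score.* The sizes of the rounds are deterministic. Just before step $(t,b)$ of a round, condition on everything before the round, on the two lists as sets, and on the pairs and signs of the earlier steps. This information determines all earlier outputs.

The next pair is uniform among the $2(h-t)$ unscanned elements of list $b$. Any given example is therefore output with probability at most $1/(h-t)$. By the tower property, the same bound holds given $\mathcal F_{q,n}$. Each of the at most $1+\log_2N$ rounds has at most three further outputs. Thus

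$$\kappa\le(1+\log_2N)(5+2\ln N).$$

*Step 2: a linear recursion.* Fix a round and condition on everything before it. By symmetry take $b=1$. Write $s_t,d_t,\epsilon_t$ for $s_t^1,d_t^1,\epsilon_t^1$, and write $m_t=m_t^2$. Put

$$\eta_t=\epsilon_t+\mathrm{clip}(\langle s_t,d_t\rangle/c),\qquad P_t=\mathrm{Id}-d_td_t^\top/c .$$

Define $\tilde s_0=0$ and $\tilde s_{t+1}=P_t\tilde s_t+\eta_td_t+m_t$. This sequence agrees with $s_t$ until the clipping first has an effect.

Fix $1\le n\le h$ and a vector $u$ with $\|u\|\le1$. Define backwards $u_{n-1}=u$ and $u_{t-1}=P_tu_t$. Then

$$\langle u,\tilde s_n\rangle=\sum_{t<n}\eta_t\langle u_t,d_t\rangle+\sum_{t<n}\langle u_t,m_t\rangle. \tag{9}$$

Let $X_t=\langle u_t,d_t\rangle^2$. Since $c\ge1$, we have $\|u_{t-1}\|^2\le\|u_t\|^2-X_t/c$. Therefore

$$\|u_t\|\le1,\qquad0\le X_t\le1,\qquad\sum_{t<n}X_t\le c. \tag{10}$$

Given both lists, the $\eta_t$ are martingale differences, each confined to a predictable interval of length $2$. By Azuma–Hoeffding and (10), the first sum in (9) exceeds $c/2$ in absolute value with probability at most $2e^{-c/8}$.

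*Step 3: the noise from the other list.* Let $U$ be the set of elements of list 2. For a set $I$, let $\mathrm{Var}_I(u)$ be the variance of $\langle u,z_i\rangle$ for uniform $i\in I$. We first bound $v=\sum_{t<n}\mathrm{Var}_U(u_t)$.

Reveal the pairs of list 1 in the order $t=n-1,\dots,0$, and reveal nothing else. Let $\mathbb E_t$ be the conditional expectation just before pair $t$ is revealed. At that moment $u_t$ is known, and the pair is uniform among ordered pairs of distinct elements of the unrevealed set $R_t$. Hence $\mathbb E_tX_t\ge\frac12\mathrm{Var}_{R_t}(u_t)$.

We always have $U\subseteq R_t$ and $|U|\ge|R_t|/2$, so $\mathrm{Var}_{R_t}(u_t)\ge\frac12\mathrm{Var}_U(u_t)$. It follows that $v\le4\sum_t\mathbb E_tX_t$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, successive conditioning gives

$$\mathbb E\exp\sum_t\big(\tfrac12\mathbb E_tX_t-X_t\big)\le1 .$$

With (10), this implies $\mathbb Ee^{v/8-c}\le1$. Therefore $\mathbb P(v>16c)\le e^{-c}$.

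Now condition on all of list 1. This fixes $U$, the $u_t$ and $v$, while list 2 remains a uniform ordering of $U$. The second sum in (9) has the form in Fact 2, with

$$\alpha_{ji}=\tfrac12\langle u_{\lfloor j/2\rfloor},g_i-\mu^2\rangle\quad(j<2n),\qquad\alpha_{ji}=0\quad(2n\le j<2h),\qquad i\in U .$$

Its mean is zero, $|\alpha_{ji}|\le1$, and $\frac1{2h}\sum\alpha_{ji}^2=v/2$. If $v\le16c$, Fact 2 shows that it exceeds $c/2$ in absolute value with probability at most $4e^{-c/1100}$. Altogether,

$$\mathbb P(|\langle u,\tilde s_n\rangle|>c)\le7e^{-c/1100}.$$

*Step 4: the order error.* Let $u$ range over the $N$ vectors $z_i$ and the $d$ coordinate vectors. Each epoch has at most $N$ triples consisting of a round, a list and a time $n\ge1$. By the choice of $c$, all the resulting bounds hold in all $Q$ epochs with probability at least $1-\delta$.

On this event $|\langle\tilde s_t,d_t\rangle|\le c$, because $d_t$ is half the difference of two of the $z_i$. By induction the clipping has no effect. Thus $s_t=\tilde s_t$, and $\|s_t^b\|_\infty\le c$ for both lists.

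Let $S$ be the sum of the $z_i$ output before step 2 of a round. The $4h$ remaining vectors have mean $-S/(4h)$. The example output at step $(t,b)$ has gradient $\mu^b+m_t^b+\epsilon_t^bd_t^b$. So after $t$ outputs from each list, the prefix sum is

$$\Big(1-\frac t{2h}\Big)S+s_t^1+s_t^2 .$$

The value $S'$ for the next round therefore satisfies $\|S'\|_\infty\le\frac12\|S\|_\infty+2c+3$. In the first round $\|S\|_\infty\le3$, so $\|S\|_\infty\le4c+6$ in every round. Every prefix is within three outputs of one of the displayed prefixes or of the empty prefix. Its $\ell_\infty$ norm is thus at most $6c+9\le7c$.

Undoing the scaling gives $\bar\phi_q\le7c\varsigma$. Apply Theorem 1(b) with $\nu=0$, $B=0$ and $D=49c^2\varsigma^2$, and then Lemma 4. ∎

## G Theorem 2

*Proof of Theorem 2.* We build an epoch that starts and ends at $x_0=0$, where the gradient has norm $\varepsilon$. Let $u,u',w_0,\dots,w_{k-1}$ be an orthonormal basis. Put $m=N/2-k\ge k$, $\Delta=\gamma m\varepsilon$, and

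$$p_j=\Delta\big(-\cos(\pi j/k)\,u+\sin(\pi j/k)\,u'\big),\qquad0\le j\le k .$$

These points lie on a half circle from $-\Delta u$ to $\Delta u$.

*The functions.* Let $h(x)=\chi(\langle u,x\rangle)$, where $\chi$ is bounded below, is $(\mathcal L_0/3)$-smooth, and has $\chi'=\varepsilon$ on $[-2\Delta,\infty)$. A shifted Huber function has these properties. The two parts use different functions $\psi_j$.

1. For part 1, put $r=\gamma\phi$, $\varepsilon=k\mathcal L_0r/144$ and $\psi_j(x)=-(r/\gamma)\langle w_j,x\rangle$.
2. For part 2, put $\alpha=N\mathcal L_0/(100\sqrt k)$, $r=\gamma\alpha\Delta$ and $\psi_j(x)=-(\alpha/\Delta)\langle p_j,x\rangle\langle w_j,x\rangle$.

In both cases $\nabla\psi_j(p_j)=-(r/\gamma)w_j$. For $j<k$ define

$$c_j=p_j-\gamma\varepsilon u+rw_j,\qquad\beta_j=\frac{p_j-p_{j+1}}\gamma-2\varepsilon u+\nabla\psi_j(c_j)-\nabla\psi_j(p_j),$$

$$b_j(x)=\langle\beta_j,x-c_j\rangle\big(1-4\|x-c_j\|^2/r^2\big)_+^2 .$$

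Then $b_j$ is continuously differentiable and $\nabla b_j(c_j)=\beta_j$. Its support lies in the ball of radius $r/2$ about $c_j$. These balls are disjoint and avoid the origin, because $\|c_i-c_j\|\ge\sqrt2\,r$ and $\|c_j\|\ge r$.

The components are $2m$ copies of $h$ and the $k$ pairs $(h+\psi_j,\ h-\psi_j+b_j)$. Thus $f=h+\frac1N\sum_jb_j$ is bounded below, and $\nabla f(0)=\varepsilon u$.

*The order.* Each epoch uses $m$ copies of $h$, then the pairs in order, then the other $m$ copies. The labels of the copies are shuffled uniformly in each epoch, so $\kappa\le2k+1+\ln N$.

The first $m$ steps move $0$ to $p_0$. Pair $j$ moves $p_j$ to $c_j$ and then, by the definition of $\beta_j$, to $p_{j+1}$. The last $m$ steps move $p_k$ to $0$. All these points satisfy $\langle u,x\rangle\ge-2\Delta$, so $\nabla h=\varepsilon u$ throughout. Hence $x_q=0$ for every $q$.

The centered gradients at the origin are zero, except for the consecutive pairs $\pm\nabla\psi_j(0)$. Thus $\bar\phi_q=\phi$ in part 1 and $\bar\phi_q=0$ in part 2.

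*Smoothness.* With $v=2(x-c_j)/r$ and $\|v\|<1$,

$$\nabla^2b_j(x)=\frac2r\Big[-4(1-\|v\|^2)\big(\beta_jv^\top+v\beta_j^\top+\langle\beta_j,v\rangle\mathrm{Id}\big)+8\langle\beta_j,v\rangle vv^\top\Big].$$

Its norm is at most $\frac2r\|\beta_j\|(12\|v\|-4\|v\|^3)\le16\|\beta_j\|/r$. The supports are disjoint, so every sum of distinct $b_j$ is $(16\max_j\|\beta_j\|/r)$-smooth. We show that this constant is at most $N\mathcal L_0/3$.

The first two terms of $\beta_j$ have total norm at most $\pi m\varepsilon/k+2\varepsilon\le6m\varepsilon/k$. In part 1 the other terms cancel, so

$$\frac{16\|\beta_j\|}r\le\frac{96m\varepsilon}{kr}=\frac23m\mathcal L_0\le\frac{N\mathcal L_0}3 .$$

In part 2, $\psi_j$ is $\alpha$-smooth and $\|c_j-p_j\|\le\gamma\varepsilon+r$. With $a=\gamma N\mathcal L_0\ge300k^{-1/4}$,

$$\frac{16\|\beta_j\|}r\le16\Big(\frac6{\gamma^2k\alpha}+\frac1{\gamma m}+\alpha\Big)=16N\mathcal L_0\Big(\frac{600}{a^2\sqrt k}+\frac1{am}+\frac1{100\sqrt k}\Big)\le\frac{16}{50}N\mathcal L_0<\frac{N\mathcal L_0}3 .$$

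Next consider $\sum_j\tau_j\psi_j$ with $\tau_j\in\{-1,0,1\}$. In part 1 it is linear. In part 2 its Hessian is $-(\alpha/\Delta)(T+T^\top)$, where $T=\sum_j\tau_jw_jp_j^\top$. The row and column spaces of $T$ are orthogonal, so $\|T+T^\top\|=\|T\|\le\sqrt k\,\Delta$. In both parts the sum is therefore $(N\mathcal L_0/100)$-smooth.

Every partial sum of the components consists of at most $N$ copies of $h$, one such signed sum, and a sum of distinct $b_j$. We conclude that

$$\mathcal L\le\Big(\frac13+\frac1{100}+\frac13\Big)\mathcal L_0\le\mathcal L_0,\qquad\bar L\le\Big(\frac13+\frac{2k}{100}+\frac k3\Big)\mathcal L_0\le k\mathcal L_0 .\qquad∎$$
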